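# A Short Proof of the Limitations of Penalty-Based Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Kearns, Mansour, Ng and Ron (1997) that, for each sample size, there are two model selection problems such that every penalty-based algorithm misses the best available generalization error by a constant on at least one of them. The original proof compares the learning curves of noisy intervals and of parity functions. We replace it with two problems whose training error curves have exactly the same distribution, and obtain the following:

- The theorem holds with the constant 1/4 for every sample size. The proof needs no probabilistic inequality and no assumption on the penalty function.
- The two problems are noise-free and differ only in the target function. The $d$th hypothesis class has VC dimension exactly $d$ and does not depend on the sample size.
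- On both problems, cross validation with $t$ test examples makes an optimal choice with probability at least $1-2^{-t}$.

**Keywords:** model selection, complexity penalties, cross validation, lower bounds, VC dimension

## 1. Introduction

A learner that has fitted one hypothesis at each level of complexity must still decide which one to use. A common method is to score each hypothesis by a formula in its training error and its complexity, and to keep the one with the lowest score. Structural risk minimization and many minimum description length rules work in this way. Kearns, Mansour, Ng and Ron (1997), henceforth KMNR, call such methods *penalty-based*. Their comparison of these methods with cross validation culminates in an impossibility result, their Theorem 6: there is a pair of problems that no single formula can handle, although cross validation handles both.

The goal of this paper is to give a much simpler proof of that theorem. The KMNR proof bounds the training and generalization errors of interval functions fitted to noise, and determines the corresponding errors for parity functions. It then rescales the parity problem so that the two training error curves cross, and uses the monotonicity of the penalty function to transfer inequalities from one problem to the other. The comparison is carried out on the expected curves, whereas the algorithm sees random ones. We know of no other published proof.

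All of these steps can be avoided by making the two random curves *equal in distribution*. The algorithm then behaves identically on the two problems, and it remains only to see that they call for opposite choices.

The ingredients are familiar. The plan of opposing a problem that rewards simplicity to one that rewards complexity is due to KMNR. Arguing from two indistinguishable situations is the classical two-point method associated with Le Cam. A hypothesis that memorizes the sample and predicts 0 elsewhere is the textbook example of overfitting (Shalev-Shwartz & Ben-David, 2014, Section 2.2.1).

The closest argument we know is Proposition 1 of Young (2026), in which two memorizing learners predict opposite constants off the sample and no validation scheme can tell them apart. That result concerns the estimation of error, and it defeats cross validation as well. Related work exhibits both good and bad minimizers with zero training error (Mücke & Steinwart, 2019), rules out uniformly tight generalization bounds for overparameterized classes (Gastpar, Nachum, Shafer, & Weinberger, 2023), and explains the failures of fixed penalties through bias and variance (Schuurmans, Ungar, & Foster, 1997). Our contribution is the construction of Section 4, whose analysis uses none of these results.

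### Outline of the Paper

Sections 2 and 3 recall the setting and the algorithms. Section 4 contains the entire proof of the theorem. Section 5 verifies that cross validation succeeds on both problems. Section 6, on which the proof does not depend, shows that the simplicity is not bought with an artificial complexity index or a special choice of minimizer, and gives some variations. Section 7 concludes.

## 2. Definitions

We use the setting of KMNR. An *instance* of the model selection problem is a tuple $(\{F_d\},f,D,L)$. Here $F_1\subseteq F_2\subseteq\cdots$ are classes of boolean functions, $f$ is a boolean *target function* that need not lie in any of them, $D$ is a distribution on inputs, and $L$ is a learning algorithm. The sample $S$ consists of $m$ examples $\langle x_j,b_j\rangle$, where the $x_j$ are independent draws from $D$ and $b_j=f(x_j)$. KMNR also allow each label to be flipped independently at a *noise rate* $\eta<1/2$. We take $\eta=0$ unless stated otherwise.

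We need the following error measures.

- The *generalization error* of $h$ is $\epsilon(h)=\Pr_{x\sim D}[h(x)\ne f(x)]$.
- The *training error* $\hat\epsilon(h)$ is the fraction of examples in $S$ with $h(x_j)\ne b_j$.
- For each $d$, the learning algorithm returns a hypothesis $L(S,d)\in F_d$. We write $\epsilon(d)$ and $\hat\epsilon(d)$ for its generalization and training errors.

We say that $L$ performs *training error minimization* if $L(S,d)$ always minimizes $\hat\epsilon$ over $F_d$. A *model selection algorithm* chooses a complexity $\tilde d$, and its *additional error* is $\epsilon(\tilde d)-\min_d\epsilon(d)$.

## 3. Two Types of Algorithms for Model Selection

A *penalty-based* algorithm is specified by a function $G$, and chooses

$$\tilde d=\operatorname{argmin}_d\,G(\hat\epsilon(d),d/m), \tag{1}$$

with ties broken by a fixed convention or at random.¹ The only property of Equation (1) that we use is that, for given $m$, the algorithm sees the sample only through the curve $\hat\epsilon(1),\hat\epsilon(2),\ldots$. Our proof therefore covers every deterministic or randomized rule with this property.

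*Cross validation* (CV) splits $S$ into a training set $S'$ and a test set of $\gamma m$ examples, where $0<\gamma<1$ and $\gamma m$ is an integer. Among the hypotheses $L(S',d)$, it outputs one with the fewest mistakes on the test set.

## 4. Limitations on Penalty-Based Algorithms

The following is Theorem 6 of KMNR, with their unspecified constant $\lambda$ equal to $1/4$.

**THEOREM 1** *For every sample size $m\ge1$ there are instances $(\{F_d\},f_1,D,L)$ and $(\{F_d\},f_2,D,L)$, in which $L$ performs training error minimization, such that every penalty-based algorithm $G$ satisfies*

$$\epsilon_1^G(m)\ge\min_d\epsilon_1(d)+\tfrac14\qquad\text{or}\qquad\epsilon_2^G(m)\ge\min_d\epsilon_2(d)+\tfrac14 .$$

*Here $\epsilon_i(d)$ denotes $\epsilon(d)$ in instance $i$, and $\epsilon_i^G(m)=\mathbf E[\epsilon_i(\tilde d)]$.*

The idea is to offer the algorithm just two options: a hypothesis that is right half of the time, and one that memorizes the sample and predicts 0 on new inputs. The second is perfect if the target is the constant 0, and almost always wrong if the target is the constant 1. Its training error is zero either way.

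**Proof:** The input domain is $[0,\infty)$. Let $g(x)=1$ if the fractional part of $x$ is less than $1/2$, and $g(x)=0$ otherwise. For each integer $k\ge1$ and each set $A\subset[0,k)$ of fewer than $k$ points, let $h_{k,A}$ equal the indicator of $A$ on $[0,k)$, and equal $g$ on $[k,\infty)$. Define the nested classes

$$F_d=\{g\}\cup\{h_{k,A}:k\le d\}. \tag{2}$$

Let $D$ be uniform on $I=[m,m+1)$. Problem 1 has the target $f_1\equiv1$, and Problem 2 has the target $f_2\equiv0$.

For $d\le m$, every function in $F_d$ agrees with $g$ on $I$, and we let $L(S,d)=g$. For $d>m$, we let $L(S,d)=h_{m+1,P}$, where $P$ is the set of at most $m$ inputs labeled 1 in $S$. This function makes no mistakes on $S$. In both cases, then, $L$ minimizes the training error.²

On $I$, the function $g$ equals 1 on exactly half of the interval, and $h_{m+1,P}$ equals 0 outside a finite set. Writing $K$ for the number of mistakes of $g$ on $S$, we have:

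| | $d\le m$ | $d>m$ |
|---|:---:|:---:|
| $\hat\epsilon(d)$, in either problem | $K/m$ | $0$ |
| $\epsilon_1(d)$ | $1/2$ | $1$ |
| $\epsilon_2(d)$ | $1/2$ | $0$ |

In both problems, $K$ is distributed as the number of heads in $m$ fair coin flips. The algorithm sees the sample only through $K$, so the probability $p$ that it chooses $\tilde d>m$ is the same in both. By the table, its expected additional error is $p/2$ in Problem 1 and $(1-p)/2$ in Problem 2. These sum to $1/2$, so one of them is at least $1/4$. □

KMNR define $\epsilon_i(d)$ as a random variable and replace it by its expectation in their proof. In our instances it does not depend on the sample, so the theorem holds under both readings. As in their theorem, the instances depend on $m$, although here the classes and the targets do not.

## 5. A Bound on the Additional Error of CV

To conclude that the weakness belongs to the algorithms, we must know that the two problems can be solved by some other means.

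**THEOREM 2** *On each instance $i$ of Theorem 1, with probability at least $1-2^{-\gamma m}$, the hypothesis chosen by CV has generalization error exactly $\min_d\epsilon_i(d)$.*

**Proof:** CV chooses between $g$ and $h=h_{m+1,P'}$, where $P'$ is the set of inputs labeled 1 in $S'$. Their generalization errors are again those in the table. With probability 1, no test input lies in $P'$, so $h$ is wrong on every test example in Problem 1 and right on every test example in Problem 2. The better hypothesis therefore has strictly fewer test mistakes, unless $g$ is also wrong on every test example (in Problem 1) or right on every one (in Problem 2). In each problem, this exception has probability $2^{-\gamma m}$. □

## 6. Properties and Variations of the Construction

The statement of the theorem places no condition on the index $d$, but penalty formulas are usually designed with the VC dimension in mind. Recall that this is the largest size of a *shattered* set, that is, a set on which the class realizes every labeling. Our construction gives the algorithm the true value.

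**LEMMA 1** *The class $F_d$ of Equation (2) has VC dimension $d$.*

**Proof:** Any set of $d$ points in $[0,1/2)$ is shattered, since $g$ picks out the whole set and $h_{d,A}$ picks out each proper subset $A$. Conversely, let $T$ be a nonempty finite shattered set with largest point $x$. Some function in $F_d$ disagrees with $g$ at $x$ and equals 1 on the rest of $T$. It must be some $h_{k,A}$ with $x<k\le d$. Then $A\supseteq T\setminus\{x\}$, and so $|T|-1\le|A|<d$. □

We now give four variations on Theorem 1.

**Other minimizers.** If $L$ is replaced by any other training error minimization algorithm, the theorem holds with the constant $1/4-2^{-m}$, reading $\epsilon_i(d)$ as an expectation. To see this, note that the curve $\hat\epsilon(d)$, and hence $\tilde d$, is unaffected. On $I$, every hypothesis is either $g$ or the indicator of a finite set. If $K>0$, only the second kind minimizes the training error for $d>m$, so the table is unchanged. If $K=0$, which has probability $2^{-m}$, each generalization error changes by at most $1/2$. Thus $\epsilon_i^G(m)$ and $\min_d\mathbf E[\epsilon_i(d)]$ each change by at most $2^{-m-1}$.

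**Targets inside the classes.** In the KMNR examples both targets belong to the classes, and the danger in Problem 1 is fitting noise. We can arrange this too. Fix $0<\eta<1/2$, and let $D$ spread mass $\eta$ uniformly over the left half of $I$ and mass $1-\eta$ over the right half. Give Problem 1 the target $g$ with noise rate $\eta$, and Problem 2 the target $h_{m+1,\emptyset}$ with no noise.

The inputs are distinct with probability 1, so the first row of the table is unchanged, and $K$ is now binomial with parameters $m$ and $\eta$ in both problems. The other two rows become $(0,\eta)$ and $(\eta,0)$. The expected additional errors are $p\eta$ and $(1-p)\eta$, giving the constant $\eta/2$.

**Complexity below the sample size.** The best complexity in our Problem 2 is $m+1$, while in KMNR it is $m/2$. For any integer $1\le r\le m$, we can move it to $r+1$ and retain the constant $r/(16m)$. Borrowing a device of KMNR, add to the domain a point at which all hypotheses and both targets equal 0. Let $D$ spread mass $\alpha=r/(2m)$ uniformly over $[r,r+1)$ and put the rest on the new point. For $d\le r$, let $L$ return $g$. For $d>r$, let it return $h_{r+1,P}$ if $|P|\le r$, and any minimizer otherwise. On every sample, $\min_d\epsilon_1(d)=\alpha/2$ and $\min_d\epsilon_2(d)=0$.

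Let $N$ be the number of examples in $[r,r+1)$. The pair $(N,K)$ has the same distribution in both problems, and $\Pr[N\le r]\ge1/2$ by Markov's inequality. When $N\le r$, the table holds with its columns divided at $r$ and its last two rows multiplied by $\alpha$. Additional error is never negative, so the two expected additional errors sum to at least $(\alpha/2)\Pr[N\le r]\ge r/(8m)$, as required. In particular, for $m\ge4$ the choice $r=\lfloor m/2\rfloor-1$ gives a best complexity of at most $m/2$ and a constant of at least $1/80$.

**Data-dependent penalties.** Return to the instances of Theorem 1, and let $V_d\subseteq\{0,1\}^m$ be the set of patterns of mistakes made on $S$ by the functions in $F_d$. For $d\le m$, this set consists of the single pattern of $g$, which is uniformly distributed in both problems. For $d>m$, it is all of $\{0,1\}^m$ with probability 1. The sequence $V_1,V_2,\ldots$ thus has the same distribution in both problems, and the bound $1/4$ holds for every algorithm that sees the sample only through this sequence.

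Such algorithms include those based on the Rademacher and maximal discrepancy penalties (Koltchinskii, 2001; Bartlett, Boucheron, & Lugosi, 2002). This does not conflict with the guarantees known for those methods, which compare the chosen hypothesis with the best error in a class *plus* a penalty for that class.

## 7. Conclusions

The KMNR theorem requires no analysis of learning curves. Two problems can produce identically distributed training error curves while demanding opposite choices of complexity, and this happens even with constant targets and no noise. A few held-out examples distinguish the two problems, because they reveal what the memorizing hypothesis does on new inputs.

The original examples retain an interest of their own, since they locate the difficulty in classes that were already widely studied. Ours were designed to make the proof short.

## Notes

1. Some condition on ties is necessary, since a constant $G$ with ties resolved by inspecting the sample could imitate any rule for choosing $\tilde d$. If $G$ is strictly increasing in its first argument, Theorem 1 holds with the constant $1/8$ however ties are resolved. Indeed, $\min_{d\le m}G(K/m,d/m)$ is then strictly increasing in $K$, so it equals $\inf_{d>m}G(0,d/m)$ for at most one value of $K$. That value has probability at most $1/2$, and every other value determines whether $\tilde d>m$. The two expected additional errors therefore sum to at least $1/4$.
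2. The same definition applies to samples of fewer than $m$ examples, as needed for CV. On samples that cannot arise in the problems considered, $L$ may return any minimizer. One exists because the training error takes finitely many values.
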